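# The Exact Price of Set Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $N$ texts can be predicted by $N$ heads that decode in parallel, provided that training assigns every target to a head. We determine the best log-loss that any assignment permits. For sets of independent elements, as $N\to\infty$, it exceeds the loss of an ideal autoregressive model by

$$\sum_{d\ge2}\frac{\log d}{d(d-1)}-1=0.2577\ldots$$

nats per element. Sorting the targets loses $\frac12\log N+O(1)$. Optimal heads specialize in a rigid way: the assigned head's share of a target concentrates on the values $1/2,1/3,1/4,\dots$, with frequencies $1/2,1/6,1/12,\dots$. Finally, for every distribution on sets, Euclidean matching in a latent space of dimension $C$ can come within $O(C^{-1/3}\log C)$ nats per element of exhaustive Hungarian training. This bound depends on neither $N$ nor the output space, and the encoder sees only one target at a time.

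## 1 Introduction

A set prediction model has several heads, and nothing in the data says which head should produce which element. When the elements are texts, this must be decided before teacher forcing can start. Permutation invariant training (PIT) decides by scoring all $N^2$ pairs of heads and targets and solving an assignment problem.

Preechakul et al. [1] compared three cheaper options. **Concat** writes the whole set as one long text. **Ordered set** sorts the targets and gives the $i$-th to head $i$. **Latent set prediction** (LSP) encodes each target as a vector and matches these vectors to the heads by Euclidean distance, so only $N$ pairs are teacher forced. In their experiments LSP outperformed Ordered set, and its heads specialized. Their theorem shows that freely moving latent vectors converge. It does not address the quality of the resulting assignment.

Three questions remain. How much is gained by choosing the assignment well, and how much is still lost by decoding the elements separately? How do the heads specialize at the optimum? Can a Euclidean distance replace the $N^2$ decoder evaluations without a loss in quality?

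We answer them for the population log-loss with unrestricted heads. Our lower bounds therefore hold for every architecture with independently decoding heads, whatever the matching cost or training algorithm. The results are these.

1. We find the asymptotically exact optimal loss for sets of independent elements. Sorting is worse by an unbounded amount. The best assignment is worse than autoregression by the universal constant $0.2577\ldots$ (Theorem 4.1).
2. We show that all asymptotically optimal assignments have the same discrete specialization profile (Theorem 4.2).
3. We prove that latent matching in a dimension independent of $N$ is nearly as good as exhaustive PIT, however the elements are correlated (Theorem 4.4).

## 2 Related works

**Set prediction.** Training through a minimum assignment is standard in speech separation [2] and object detection [3]. Vinyals et al. [4] showed that output order matters and proposed searching over it. Relabelling a random set so that a product distribution fits it well also appears in mixture models [5] and in tracking [6]. These works give algorithms. We know of no earlier determination of the optimal loss, or of a latent dimension sufficient to approach it.

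**Perfect hashing** contains the closest quantitative results. Our problem reduces to minimizing the entropy of an element's head given the element. The counting argument behind the classical space bound for minimal perfect hashing [7] gives a lower bound of $1$ nat. The weighted matching construction of Weaver and Heule [8] has a reported cost of about $1.83$ bits per key, or $1.27$ nats. SicHash [9] gives different keys different numbers of candidate positions and tunes the mixture numerically. We show that the optimum of our problem is $1.2577\ldots$ nats. The main difficulty is a lower bound that covers every assignment.

**Random matchings.** Limits of optimal matchings are known for independent costs [10] and for locally tree-like graphs [11]. Trained heads need have neither property. We use Shapley's complementarity of bidders and goods [12], the Harris–FKG inequality [13], and an adaptively chosen interpolation path in the spirit of [14]. Our upper bound uses Luby's ideal soliton distribution and peeling procedure [15], in a Poisson form like that of [16].

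## 3 Set prediction with teacher forcing

### 3.1 Notations

Everything is conditional on the input $x$, which we suppress. Logarithms are natural, $N\ge2$, and the constants in $O(\cdot)$ are absolute.

Let $\mathcal Y$ be a finite output space, such as all texts up to some length. The **ground truth** $\mathcal S$ is a random $N$-element subset of $\mathcal Y$, and $Y$ is a uniformly chosen element of $\mathcal S$. We call $\mathcal S$ an **i.i.d. set** if it consists of $N$ independent draws from a distribution $P$, conditioned to be distinct, where $\sum_yP(y)^2\le N^{-3}$. The conditioning removes an event of probability at most $1/(2N)$.

The **heads** are arbitrary distributions $p_1,\dots,p_N$ on $\mathcal Y$. An **assignment rule** $\pi$ specifies a bijection $\pi_S:S\to[N]$ for every $N$-element set $S$. Write $I=\pi_{\mathcal S}(Y)$. The teacher forcing loss per element is

$$\mathcal L(p,\pi)=\mathbb E[-\log p_I(Y)].$$

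We compare four optimal losses.

- $\mathcal L_{\rm PIT}$ is the minimum over all $p$ and $\pi$. Equivalently, it is the minimum over $p$ of the expected Hungarian loss per element.
- $\mathcal L_{\rm Ord}$ is the minimum when $\pi$ sorts by a total order on $\mathcal Y$.
- $\mathcal L_{\rm LSP}(C)$ is the minimum when every $\pi_S$ is the unique bijection $\sigma$ minimizing $\sum_{y\in S}\|s_{\sigma(y)}-g_y\|_2$. Here $s_1,\dots,s_N\in\mathbb R^C$ are distinct **latent vectors**, which the decoder maps to $p_1,\dots,p_N$, and $y\mapsto g_y\in\mathbb R^C$ is the **encoder**. Uniqueness prevents information from entering through tie-breaking.
- $\mathcal L_{\rm Concat}=H(\mathcal S)/N$ is the loss of an ideal autoregressive model of the whole set.

For a given rule, the best $p_i$ is the law of $Y$ given $I=i$. Since $I$ is uniform,

$$\min_p\mathcal L(p,\pi)=H(Y\mid I)=\mathcal L_0+A(\pi),\qquad \mathcal L_0=H(Y)-\log N,\quad A(\pi)=H(I\mid Y).\tag{1}$$

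We call $A(\pi)$ the **ambiguity** of the rule. The **share** of head $i$ in element $y$ is $Q_y(i)=\Pr(I=i\mid Y=y)$. For the best heads it equals $p_i(y)/\sum_jp_j(y)$.

Finally, $D$ denotes a **soliton** variable, with $\Pr(D=d)=\frac1{d(d-1)}$ for $d\ge2$. We put

$$c_*=\mathbb E\log D=1.2577\ldots,\qquad r_N=\frac{\log N}{\sqrt N}.$$

### 3.2 Method

By (1), a good rule makes the head of an element predictable from that element alone. Giving every element a single owner fails, because elements of the same set collide. The following construction resolves collisions at an asymptotically optimal worst-case cost.

**Algorithm 1** Soliton assignment

1. Once and for all, give each $y\in\mathcal Y$ an independent list $\ell_y$ of $\min(D_y,N)$ uniformly chosen distinct heads, where $D_y$ is a soliton variable.
2. Set $c(y,i)=\log|\ell_y|$ for $i\in\ell_y$, and $c(y,i)=2\log N$ otherwise.
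3. Assign each target set by a minimum $c$-cost matching, and teacher force the $N$ matched pairs.

## 4 Optimality analysis

This section states the results and explains the arguments. The Appendix contains complete proofs.

### 4.1 The optimal loss

**Theorem 4.1.** *For every distribution on $N$-element sets,*

$$\mathcal L_0\le\mathcal L_{\rm PIT}\le\mathcal L_0+c_*+O(r_N).$$

*For every i.i.d. set,*

$$\begin{aligned}
\mathcal L_{\rm Concat}&=\mathcal L_0+1+O(N^{-1}\log N),\\
\mathcal L_{\rm PIT}&=\mathcal L_0+c_*+O(r_N),\\
\mathcal L_{\rm Ord}&=\mathcal L_0+\tfrac12\log N+O(1).
\end{aligned}$$

The upper bound holds because the lists of Algorithm 1 can accommodate all but $3\sqrt N$ elements on average.

For the lower bound, regard the elements as bidders, with $y$ valuing head $i$ at $\log Q_y(i)$. We bound the value of the best matching by what the bidders could obtain against independent random prices, plus a term in which the soliton law appears (Proposition B.2). We then take the prices to be logarithms of exponential variables. By the Gumbel-max identity, a bidder's expected surplus no longer depends on $Q_y$. One bound therefore covers all rules.

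### 4.2 Head specialization

Perturbing the prices gives more than the optimal value.

**Theorem 4.2.** *Consider i.i.d. sets with $N\to\infty$, and rules satisfying $\min_p\mathcal L(p,\pi)=\mathcal L_{\rm PIT}+o(1)$. Then $Q_Y(I)$ converges in distribution to $1/D$.*

The heads are arbitrary distributions, yet their shares are forced onto a discrete set. Half of the targets go to a head with share close to $1/2$, and a sixth go to a head with share close to $1/3$. The fraction with share near $0.4$, or above $0.51$, tends to zero.

Specialization also affects generation. For an i.i.d. set, the unspecialized heads $p_i=P$ generate the correct law up to total variation $1/(2N)$. The minimizers of the Hungarian loss do not.

**Proposition 4.3.** *Consider i.i.d. sets with $N\to\infty$, rules of bounded ambiguity, and their best heads. The total variation distance between $\mathcal S$ and the multiset formed by one independent sample from each head tends to $1$. In particular, this holds for the minimizers of the Hungarian loss.*

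### 4.3 Matching in the latent space

The table of pairwise losses can have rank $N$, whereas the encoder reports only $C$ numbers per target and cannot see the other targets. This restriction costs little.

**Theorem 4.4.** *For every distribution on $N$-element sets and every $C\ge225$,*

$$0\le\mathcal L_{\rm LSP}(C)-\mathcal L_{\rm PIT}\le O\big(C^{-1/3}\log C\big).$$

*The same holds for matching by squared Euclidean distance.*

The comparison is with the optimum for the given distribution, whose ambiguity may be far below $c_*$. For i.i.d. sets, Theorems 4.1 and 4.4 together give

$$\mathcal L_{\rm LSP}(C)-\mathcal L_{\rm Concat}\longrightarrow c_*-1$$

as $N$ and $C$ tend to infinity, however slowly $C$ grows.

The proof first shows that an optimal rule rarely uses small shares. It then suffices to encode a few favourite heads for each element, together with a random location that places the element cheaply when those heads are unavailable.

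## 5 Broader Impact and Limitation

The results are statements about population optima. They do not show that gradient descent finds these optima. The encoders in the proofs are random tables, which a small network may be unable to represent. Concat is unbeatable in our setting, so the empirical advantage of LSP over Concat in [1] must come from other sources, such as capacity, optimization or the evaluation metric.

We use exactly $N$ heads, as in the formal setup of [1]. Extra heads that may output a blank define a different problem, which we do not solve. The constants in Theorem 4.4 are large, and we do not claim that the exponent $1/3$ is optimal.

## 6 Conclusion

For independent elements, replacing sorting by matching reduces the cost of parallel decoding from $\frac12\log N+O(1)$ to $0.2577\ldots$ nats per element, and no assignment does better asymptotically. For every distribution, a Euclidean latent space of fixed dimension can approach the best assignment to any prescribed accuracy with $N$ teacher-forced pairs.

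# Appendix

## A Proof of the upper bound

### A.1 Recall of the setup

By (1), $\mathcal L_{\rm PIT}=\mathcal L_0+A^*$, where $A^*=\min_\pi A(\pi)\ge0$. For a cost $c:\mathcal Y\times[N]\to\mathbb R$, define

$$Z(y)=\sum_ie^{-c(y,i)},\qquad J(c)=\frac1N\,\mathbb E\min_\sigma\sum_{y\in\mathcal S}c(y,\sigma(y))+\mathbb EZ(Y)-1,$$

where $\sigma$ ranges over bijections $\mathcal S\to[N]$.

**Lemma A.1.** *Every rule that minimizes the total cost $c$ on each set satisfies $A(\pi)\le J(c)$.*

*Proof.* Gibbs' inequality for the distributions $e^{-c(y,\cdot)}/Z(y)$ gives $H(I\mid Y)\le\mathbb Ec(Y,I)+\mathbb E\log Z(Y)$. Now use $\log Z\le Z-1$. ∎

We will choose $c$ at random, independently of $\mathcal S$. Some realization then has $J(c)\le\mathbb EJ(c)$.

### A.2 Soliton lists

**Lemma A.2.** *Take $N$ independent lists as in Algorithm 1. A maximum matching of lists to heads they contain leaves at most $3\sqrt N$ heads unmatched in expectation.*

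*Proof.* First take a $\mathrm{Poisson}(N)$ number of lists. After thinning, each $d$-subset of $[N]$ with $2\le d\le N$ occurs an independent Poisson number of times, with mean

$$\frac{N}{d(d-1)\binom Nd}=\frac1{(N-1)\binom{N-2}{d-2}}.$$

We process the heads one at a time and mark some of them along the way. At step $k$, let $K$ be the set of $k-1$ heads already processed. Let $v$ be the smallest marked head outside $K$. If there is none, let $v$ be the smallest head outside $K$ and call it *lost*.

To process $v$, inspect, for each unmarked $i\notin K\cup\{v\}$, the lists $\ell$ with

$$\{v,i\}\subseteq\ell\subseteq K\cup\{v,i\}.$$

These families are disjoint for different $i$. They are also new, because every subset inspected earlier has at most one member outside $K$. Given the past, their sizes are therefore independent Poisson variables of mean

$$\frac1{N-1}\sum_{m=0}^{k-1}\frac{\binom{k-1}m}{\binom{N-2}m}=\frac1{N-k}.$$

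Here we used the identity $\sum_{m=0}^a\binom am/\binom nm=(n+1)/(n+1-a)$. Each family is nonempty with probability $1-e^{-1/(N-k)}\ge1/(N-k+1)$. Using an independent coin, mark $i$ with probability exactly $1/(N-k+1)$, and only when its family is nonempty. Reserve one list of that family for $i$. In the end, every head that is not lost has its own list.

The same marking process arises from a uniformly random map $f:[N]\to[N]$, by marking an unprocessed head $i$ when $f(i)$ is processed. Indeed, at step $k$ the values $f(i)$ of the unmarked heads outside $K$ are independent and uniform on $[N]\setminus K$.

When a head $v$ is lost, $f$ maps $[N]\setminus K$ into itself. So $v$ is the smallest member of its orbit $\{v,f(v),f^2(v),\dots\}$. The law of $f$ is invariant under relabelling, so the expected number of heads with this property is $N\,\mathbb E[1/\rho]$, where $\rho$ is the size of the orbit of a fixed head. Since $\Pr(\rho=m)=\frac mN\prod_{j<m}(1-j/N)$,

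$$N\,\mathbb E[1/\rho]\le\sum_{m\ge1}e^{-m(m-1)/(2N)}\le1+1.3\sqrt N.$$

Passing to exactly $N$ lists deletes $\mathbb E(\mathrm{Poisson}(N)-N)^+\le\sqrt N/2$ lists on average. The total is at most $3\sqrt N$. ∎

For the cost in Algorithm 1 we have $Z\le1+1/N$. The lists of any $N$ distinct elements are independent. Completing the matching of Lemma A.2 arbitrarily gives

$$\mathbb EJ(c)\le c_*+6r_N+1/N.$$

With Lemma A.1, this proves the first assertion of Theorem 4.1.

## B Proof of the lower bound and of head specialization

### B.1 Prices

Fix $M>0$. A **bidder** is a vector $v\in[0,M]^N$. For a finite multiset $\xi$ of bidders, let $W(\xi)$ be the maximum weight of a partial matching of bidders to heads, where the pair $(v,i)$ has weight $v_i$. Let $W^{-i}(\xi)$ be the same maximum without head $i$. The **price** of head $i$ is

$$u_i(\xi)=W(\xi)-W^{-i}(\xi)\in[0,M].$$

**Lemma B.1** (cf. [12]). *For every bidder $v$,*

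$$W(\xi+v)-W(\xi)=\max_i\,(v_i-u_i(\xi))^+\qquad\text{and}\qquad u_i(\xi+v)\ge u_i(\xi)\ \text{ for all }i.$$

*Proof.* The new bidder is either unmatched or matched to some head $i$. This gives the identity.

For the inequality, superpose optimal matchings for $W(\xi)$ and $W^{-i}(\xi+v)$. The component of $v$ is an alternating path starting at $v$. It enters each of its heads through the second matching, so it avoids $i$. Exchange the two matchings along this path. The results are feasible for $W(\xi+v)$ and $W^{-i}(\xi)$. Hence $W(\xi)+W^{-i}(\xi+v)\le W(\xi+v)+W^{-i}(\xi)$. ∎

We use two standard facts about a Poisson process $\xi_\mu$ with finite intensity measure $\mu$ [13, Chapters 19 and 20]. Let $f$ and $g$ be bounded and measurable.

- **Perturbation formula.** For a finite measure $\nu$ and $t\ge0$,
$$\frac d{dt}\mathbb Ef(\xi_{\mu+t\nu})=\int\mathbb E\big[f(\xi_{\mu+t\nu}+v)-f(\xi_{\mu+t\nu})\big]\,\nu(dv).$$
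- **Harris–FKG inequality.** If adding a point never decreases $f$ or $g$, then $\mathbb E[f(\xi_\mu)g(\xi_\mu)]\ge\mathbb Ef(\xi_\mu)\,\mathbb Eg(\xi_\mu)$.

### B.2 Comparison with independent prices

**Proposition B.2.** *Let $V$ have any law $\nu$ on $[0,M]^N$. Let $U,U_1,U_2,\dots$ be i.i.d., nonnegative and integrable. Take this sequence, $V$ and $D$ to be independent. Then for every $n>0$,*

$$\mathbb EW(\xi_{n\nu})\le n\,\mathbb E\max_{i\le N}(V_i-U_i)^++N\,\mathbb E\min_{j\le D}U_j.$$

*Proof.* Write $G=\mathbb E\max_i(V_i-U_i)^+$ and $\varphi(b)=\mathbb E(b-U)^+$, and fix $\eta>0$. Identify $(i,b)\in[N]\times[0,M]$ with the bidder $be_i$, who values only head $i$. For a finite measure $\lambda$ on these pairs, define

$$\Phi(t,\lambda)=\mathbb EW(\xi_{t\nu+\lambda})-\int(\varphi(b)+\eta)\,d\lambda,\qquad F(t)=\sup_\lambda\Phi(t,\lambda).$$

*Step 1: the supremum is attained.* We have $\Phi(t,0)\ge0$ and $W\le NM$. So it suffices to consider measures of mass at most $NM/\eta$, which form a weakly compact set. The function $W$ is bounded, and it is continuous in each bidder. Expanding the expectation over the number of points from $\lambda$ shows that $\Phi(t,\cdot)$ is weakly continuous. Let $\lambda_t$ be a maximizer, and let $u_1,\dots,u_N$ be the prices of $\xi_{t\nu+\lambda_t}$.

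*Step 2: one price at a time.* Adding mass to $\lambda_t$ at $(i,b)$ cannot increase $\Phi$. The perturbation formula and Lemma B.1 give

$$\mathbb E(b-u_i)^+\le\mathbb E(b-U)^++\eta\tag{2}$$

for $0\le b\le M$. For $b<0$ this holds trivially.

*Step 3: all prices together.* Let $\tilde u_1,\dots,\tilde u_N$ be independent, with $\tilde u_i$ distributed as $u_i$. Prices are increasing by Lemma B.1. For a fixed bidder $v$ and $s\ge0$, repeated use of Harris–FKG gives

$$\Pr(u_i\ge v_i-s\text{ for all }i)\ge\prod_i\Pr(u_i\ge v_i-s).$$

Integrating the complementary probabilities over $s$ yields

$$\mathbb E\max_i(v_i-u_i)^+\le\mathbb E\max_i(v_i-\tilde u_i)^+.$$

Now replace $\tilde u_i$ by $U_i$, one index at a time. Condition on the other variables, and let $m\ge0$ be the maximum of the other terms. As a function of the $i$-th price $u$, the overall maximum is $m+(v_i-m-u)^+$. By (2), each replacement lowers the expectation by at most $\eta$. Averaging over $v\sim\nu$, we obtain

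$$\partial_t\Phi(t,\lambda)\big|_{\lambda=\lambda_t}\le G+N\eta.$$

*Step 4: interpolation.* First differences of $W$ lie in $[0,M]$, so a second use of the perturbation formula gives $|\partial_t^2\Phi|\le M$. For $0<h\le t$,

$$F(t)-F(t-h)\le\Phi(t,\lambda_t)-\Phi(t-h,\lambda_t)\le h(G+N\eta)+Mh^2.$$

Sum over a partition of $[0,n]$ and let its mesh tend to zero. This gives

$$\mathbb EW(\xi_{n\nu})=\Phi(n,0)\le F(n)\le F(0)+n(G+N\eta).$$

*Step 5: the starting point.* At $t=0$, each head takes its highest bid. Put $\Lambda_i(s)=\lambda(\{i\}\times(s,M])$ and $x(s)=\Pr(U>s)$. Since $\varphi(b)=\int_0^b(1-x(s))\,ds$,

$$\Phi(0,\lambda)\le\sum_i\int_0^M\Big[1-e^{-\Lambda_i(s)}-(1-x(s))\Lambda_i(s)\Big]ds.$$

For $x\in[0,1]$,

$$\sup_{\Lambda\ge0}\big[1-e^{-\Lambda}-(1-x)\Lambda\big]=x+(1-x)\log(1-x)=\sum_{d\ge2}\frac{x^d}{d(d-1)}.$$

At $x=x(s)$, the right side equals $\Pr(\min_{j\le D}U_j>s)$. Hence $F(0)\le N\,\mathbb E\min_{j\le D}U_j$. Let $\eta\to0$. ∎

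### B.3 Choice of prices

**Lemma B.3.** *Let $\mathcal S$ be an i.i.d. set and let $\pi$ be any rule. For $\theta\in(0,1]$, put*

$$\Delta_\theta=\mathbb E\sum_i\log(1+\theta Q_Y(i))-\mathbb E\big[D\log(1+\theta/D)\big].$$

*Then for all $|\varepsilon|\le1/2$,*

$$A(\pi)\ge c_*-\varepsilon\Delta_\theta-4\varepsilon^2-O(r_N).$$

*Proof.* Let $T_1,T_2,\dots$ be i.i.d. with

$$\Pr(T_i>t)=\exp\big(-t-\varepsilon(1-e^{-\theta t})\big),\qquad t\ge0.$$

For a probability vector $q$ of any finite length, let $X_q=\log\min_{i:q_i>0}T_i/q_i$. Then

$$\Pr(e^{X_q}>t)=e^{-t-\varepsilon w(t)},\qquad w(t)=\sum_i(1-e^{-\theta q_it})\in[0,t].$$

This tail lies between $e^{-3t/2}$ and $e^{-t/2}$. So $\mathbb Ee^{X_q}$ and $\mathbb Ee^{-X_q/2}$ are bounded by absolute constants.

Let $m_0$ be the mean of the logarithm of a standard exponential variable. Then

$$\mathbb EX_q-m_0=\int_0^\infty e^{-t}\big(e^{-\varepsilon w(t)}-1\big)\frac{dt}t.$$

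We have $|e^{-\varepsilon w}-1+\varepsilon w|\le\frac12\varepsilon^2t^2e^{t/2}$. Frullani's integral gives $\int_0^\infty e^{-t}(1-e^{-bt})\,dt/t=\log(1+b)$. Therefore

$$\Big|\mathbb EX_q-m_0+\varepsilon\sum_i\log(1+\theta q_i)\Big|\le2\varepsilon^2.\tag{3}$$

Set $a=\log N$ and $M=2a$. Associate with $y$ the bidder $v_i=(2a+\log Q_y(i))^+$, and let $\nu$ be its law when $y\sim P$. Use the prices $U_i=(a+\log T_i)^+$.

For the first term of Proposition B.2,

$$\max_i(v_i-U_i)^+\le(a-X_{Q_y})^+\le a-X_{Q_y}+e^{X_{Q_y}}/N.$$

For the second, let $X'$ be $X_q$ for the uniform vector $q$ of length $D$. Using $z^+\le z+e^{-z/2}$,

$$\min_{j\le D}U_j=(a+X'-\log D)^+\le a+X'-\log D+\sqrt{D/N}\,e^{-X'/2}.$$

Note that $\mathbb E\sqrt D<\infty$. Take expectations and apply (3) to both bounds. The two occurrences of $m_0$ cancel, and Proposition B.2 with $n=N$ gives

$$\tfrac1N\mathbb EW(\xi_{N\nu})\le2a-c_*+\varepsilon\Delta_\theta+4\varepsilon^2+O(N^{-1/2}).\tag{4}$$

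Here we replaced $P$ by the law of $Y$. This costs at most $1/(2N)$, since $\sum_i\log(1+\theta q_i)\in[0,1]$.

Conversely, matching the bidders of $\mathcal S$ by $\pi$ gives expected weight at least $N(2a-A(\pi))$. Removing the conditioning on distinctness lowers $\mathbb EW$ by at most $NM/(2N)$. Passing from $N$ draws to a $\mathrm{Poisson}(N)$ number lowers it by at most $M\sqrt N/2$. Hence

$$\tfrac1N\mathbb EW(\xi_{N\nu})\ge2a-A(\pi)-O(r_N).$$

Compare this with (4). ∎

Taking $\varepsilon=0$ proves the lower bound on $\mathcal L_{\rm PIT}$ for i.i.d. sets in Theorem 4.1.

*Proof of Theorem 4.2.* By hypothesis, $A(\pi)\to c_*$. Lemma B.3 with both signs of $\varepsilon$ gives $\limsup|\Delta_\theta|\le4|\varepsilon|$ for every $0<|\varepsilon|\le1/2$. Thus $\Delta_\theta\to0$.

Let $f_\theta(r)=\log(1+\theta r)/r$, extended continuously to $[0,1]$. By the definition of $Q$,

$$\mathbb Ef_\theta(Q_Y(I))=\mathbb E\sum_i\log(1+\theta Q_Y(i)).$$

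So every subsequential limit $R$ of $Q_Y(I)$ satisfies $\mathbb Ef_\theta(R)=\mathbb Ef_\theta(1/D)$ for $0<\theta<1$. Since $f_\theta(r)=\sum_{k\ge0}(-1)^k\theta^{k+1}r^k/(k+1)$, the variables $R$ and $1/D$ have the same moments. Both lie in $[0,1]$, so they have the same law. ∎

## C The baselines and the generated sets

In this appendix $\mathcal S$ is an i.i.d. set, and $Y_1,\dots,Y_N$ are its draws conditioned to be distinct.

### C.1 Concat

Let $\mu$ be the joint law of the draws and $\bar P$ the law of $Y$. Then

$$0\le NH(Y)-H(\mu)=\mathrm{KL}(\mu\,\|\,\bar P^{\otimes N})\le\mathrm{KL}(\mu\,\|\,P^{\otimes N})\le-\log\big(1-\tfrac1{2N}\big)\le\tfrac1N.\tag{5}$$

By exchangeability, $H(\mu)=H(\mathcal S)+\log N!$. Stirling's formula now gives the stated value of $\mathcal L_{\rm Concat}$.

### C.2 Ordered set

Fix a total order, and let $F_P$ be the distribution function of $P$ in this order. Generate unconditioned draws $Y'_j$ as the quantiles of independent uniform variables $V_j$. Let $I'$ be the rank of $V_1$ among $V_1,\dots,V_N$. Conditionally on distinct draws, $(I',Y_1')$ has the law of $(I,Y)$. That event has probability at least $1-1/(2N)$, so

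$$H(I\mid Y)=H(I'\mid Y_1')+O(1).$$

Given $V_1=v$, the variable $I'-1$ is binomial with parameters $N-1$ and $v$. Its atoms are $O((Nv(1-v))^{-1/2})$. Integrating over $v$ gives

$$H(I'\mid Y_1')\ge H(I'\mid V_1)\ge\tfrac12\log N-O(1).$$

In the other direction, $|F_P(Y'_1)-V_1|\le\max_yP(y)\le N^{-3/2}$. Hence $\mathbb E|I'-\lfloor NF_P(Y_1')\rfloor|=O(\sqrt N)$. An integer variable with mean absolute value $m$ has entropy at most $\log(m+1)+O(1)$. So $H(I'\mid Y'_1)\le\frac12\log N+O(1)$. This completes the proof of Theorem 4.1. ∎

### C.3 Proof of Proposition 4.3

Consider the symmetric statistic $\Gamma=\sum_{j\ne l}\langle Q_{y_j},Q_{y_l}\rangle$. Suppose that $y_1,\dots,y_N$ are independent and that the vectors $m_j=\mathbb EQ_{y_j}$ sum to the all-ones vector. Then

$$\mathbb E\Gamma=N-\sum_j\|m_j\|^2.$$

Given $y_j$, the sum $\sum_{l\ne j}\langle Q_{y_j},Q_{y_l}\rangle$ has independent terms in $[0,1]$ and mean at most $1$. Its second moment is thus at most $2$. The Efron–Stein inequality gives $\operatorname{Var}\Gamma\le8N$.

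For independent draws from $\bar P$, every $m_j$ is the uniform vector, so $\mathbb E\Gamma=N-1$. For draws from the best heads, $m_j=\mathbb E[Q_Y\mid I=j]$. These vectors also sum to the all-ones vector, and Jensen's inequality gives

$$\frac1N\sum_jm_j(j)=\mathbb EQ_Y(I)\ge e^{-A(\pi)}.$$

In this case $\mathbb E\Gamma\le N-Ne^{-2A(\pi)}$. When $A(\pi)$ is bounded, Chebyshev's inequality separates the two cases with error $O(1/N)$. Finally, (5) and Pinsker's inequality show that $\mu$ is within $N^{-1/2}$ of $\bar P^{\otimes N}$ in total variation. ∎

## D Proof of the latent matching theorem

Now $\mathcal S$ is arbitrary. Fix a rule $\pi^*$ of minimal ambiguity $A^*$, with shares $Q$. For elements that never occur, take $Q_y$ to be uniform.

### D.1 Random locations

Give each head $i$ a location $t_i$ and each element $y$ a location $z_y$, all independent and uniform in $[0,1]^5$. A Gaussian integral shows that, for fixed $z$ and $w>0$,

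$$\mathbb E\exp\big(-w^{2/5}\|t_i-z\|^2\big)\le18/w.\tag{6}$$

The next lemma is the standard dyadic matching bound, whose method goes back to [17].

**Lemma D.1.** *There is an absolute constant $\kappa$ with the following property. Two independent samples of $m$ uniform points in $[0,1]^5$ can be matched with expected total squared distance at most $\kappa m^{3/5}$.*

*Proof.* Let $L=\lfloor\frac15\log_2m\rfloor$. Match as many pairs as possible within dyadic cubes of side $2^{-L}$, at total cost at most $5m4^{-L}=O(m^{3/5})$. Continue within cubes of side $2^{-L+1}$, and so on.

After side $2^{-l}$, the number of unmatched points in a cube is the absolute difference of its two counts. Its expectation is at most $(2m2^{-5l})^{1/2}$. There are $2^{5l}$ cubes, and each pair formed in the next round costs at most $20\cdot4^{-l}$. The remaining rounds therefore cost $\sum_{l=1}^LO(\sqrt m\,2^{l/2})=O(m^{3/5})$ in expectation. ∎

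### D.2 Small shares are rare

**Lemma D.2.** *Under $\pi^*$, $\Pr(Q_Y(I)<1/k)=O(k^{-1/2})$ for all $k\ge1$.*

*Proof.* Call this probability $\tau$, and assume $\tau>0$. Consider the random cost

$$c(y,i)=\min\Big\{-\log Q_y(i),\ \ 2\log(1/\tau)+(\tau N)^{2/5}\|t_i-z_y\|^2\Big\}.$$

By (6), $\mathbb EZ(y)\le1+18\tau$. Keep the pairs of $\pi^*$ that have share at least $1/k$. Their expected total cost is at most $N(A^*-\tau\log k)$.

Rematch the other $m$ pairs using Lemma D.1. Since $\mathbb Em=\tau N$ and $\mathbb Em^{3/5}\le(\tau N)^{3/5}$, Lemma A.1 gives

$$A^*\le\mathbb EJ(c)\le A^*-\tau\log k+2\tau\log(1/\tau)+(\kappa+18)\tau.$$

Hence $\log(k\tau^2)\le\kappa+18$. ∎

### D.3 A cost of bounded rank

**Lemma D.3.** *Let $1/\delta\ge2$ be an integer and let $B=4\delta^{-3}$. There are distinct vectors $s_i\in\mathbb R^{7B}$ and vectors $g_y\in\mathbb R^{7B}$ such that $c(y,i)=-\langle g_y,s_i\rangle$ satisfies*

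$$J(c)\le A^*+O(\delta\log(1/\delta)).$$

*Proof.* If $N\le B$, take $s_i=e_i$ and $c(y,i)=-\log(Q_y(i)+\delta/N)$. Then $J(c)\le A^*+\delta$. From now on assume $N>B$, and put $k=\delta^{-2}$.

*Construction.* Partition the heads uniformly at random into $B$ buckets whose sizes differ by at most one. Each bucket has at most $2N/B$ heads, and two given heads share a bucket with probability at most $1/B$. Declare each $y$ **free** independently with probability $\delta$. These choices are independent of each other and of the locations.

The **favourites** of $y$ are the heads with $Q_y(i)\ge1/k$. There are at most $k$ of them. If $y$ is not free, its **anchors** are the favourites that share a bucket with no other favourite of $y$. Free elements have no anchors. Define

$$c(y,i)=\begin{cases}-\log Q_y(a)+N^{2/5}\|t_i-t_a\|^2&\text{if the bucket of $i$ contains an anchor $a$ of $y$},\\[2pt]5\log(1/\delta)+(\delta^4N)^{2/5}\|t_i-z_y\|^2&\text{otherwise}.\end{cases}$$

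On each bucket, $c(y,\cdot)$ is a linear function of $(1,t_i,\|t_i\|^2)\in\mathbb R^7$. Let $s_i\in\mathbb R^{7B}$ hold this vector in the block belonging to its bucket, and zeros elsewhere. Then $c$ has the required form, and the $s_i$ are almost surely distinct.

*Normalization.* By (6),

$$\mathbb EZ(y)\le\Big(1+\frac{2N}B\cdot\frac{18}N\Big)+N\delta^5\cdot\frac{18}{\delta^4N}=1+O(\delta).$$

It remains to exhibit a cheap matching for $\mathcal S$.

*Kept pairs.* Keep each pair of $\pi^*$ whose head is an anchor of its element. Such a pair $(y,i)$ costs exactly $-\log Q_y(i)$, so the expected total is at most $NA^*$.

Let $m$ be the number of remaining elements. An element remains only if it is free, or its head is not a favourite, or its head shares a bucket with another favourite. By Lemma D.2,

$$\mathbb Em\le N\big(\delta+O(k^{-1/2})+k/B\big)=O(\delta N).$$

*Provisional pairs.* Match the remaining elements to the remaining heads without looking at the locations. Take the non-free elements first. Give each an available head outside the buckets of its anchors if there is one. Otherwise give it any available head, and call the pair *forced*. The free elements take the heads left at the end.

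The anchor buckets of an element contain at most $2kN/B=\delta N/2$ heads. Let $n_f\sim\mathrm{Bin}(N,\delta)$ be the number of free elements of $\mathcal S$. The non-free elements see $m,m-1,\dots,n_f+1$ available heads in turn. So the number of forced pairs is at most

$$(\delta N/2-n_f)^+\le\frac{(n_f-\delta N)^2}{2\delta N},$$

whose expectation is at most $1/2$. A forced pair costs at most $\log k+5N^{2/5}$. This is $O(\delta N)$, because $N>4\delta^{-3}$.

*Rematching.* Group the unforced provisional pairs by the bucket of their head, and let $m_1,\dots,m_B$ be the group sizes. Within a group, the cost between any element and any head is given by the second case of the definition of $c$. The groups are independent of the locations, so we may rematch each group using Lemma D.1. The expected total cost is at most

$$5\log(1/\delta)\,\mathbb Em+\kappa(\delta^4N)^{2/5}\,\mathbb E\sum_bm_b^{3/5}.$$

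By concavity, the second term is at most

$$\kappa(\delta^4NB)^{2/5}(\mathbb Em)^{3/5}=\kappa(4\delta N)^{2/5}(\mathbb Em)^{3/5}=O(\delta N).$$

Adding the contributions gives $\mathbb EJ(c)\le A^*+O(\delta\log(1/\delta))$. ∎

### D.4 From inner products to Euclidean distances

*Proof of Theorem 4.4.* The lower bound holds because $\mathcal L_{\rm PIT}$ minimizes over all rules. For the upper bound, take $1/\delta=\lfloor((C-1)/28)^{1/3}\rfloor\ge2$, so that $7B+1\le C$. Let $s_i$ and $g_y$ be given by Lemma D.3.

For a fixed set $S$, minimizing $\sum_yc(y,\sigma(y))$ is equivalent to minimizing $\sum_y\|s_{\sigma(y)}-g_y\|^2$, because the sums of squared norms do not depend on $\sigma$. Since the $s_i$ are distinct, a tie between two bijections is a nontrivial linear condition on $(g_y)$. There are finitely many sets and bijections. After a sufficiently small generic perturbation of $(g_y)$, each set therefore has a unique minimizer, and that minimizer is optimal for the original cost $c$.

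Lemma A.1 bounds the ambiguity of the resulting rule by $A^*+O(\delta\log(1/\delta))$. By (1), this proves the theorem for squared distance.

For unsquared distance, append the coordinate $0$ to each $s_i$ and the coordinate $h$ to each $g_y$. As $h\to\infty$,

$$2h\Big(\sqrt{h^2+\|s_i-g_y\|^2}-h\Big)\longrightarrow\|s_i-g_y\|^2.$$

The unique minimizers are determined by finitely many strict inequalities. So for large $h$, the unsquared distance selects the same rule. ∎
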